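# A Tight Size–Height Trade-off for Branch-and-Cut with Lifted Knapsack Cover and Mixed-Integer Rounding Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Souli gave two fast procedures for lifting knapsack cover inequalities. We study what such cuts can achieve in pure 0-1 programs when they may be derived repeatedly, from arbitrary aggregations of the constraints and earlier cuts. To do so, we introduce the *height* of a cut, which can be small however large the coefficients of the cut are. With $n$ variables, both procedures give cuts of height at most $n$. A single-row mixed-integer rounding cut has height at most $H$ if its divisor is at least $1/H$ times the largest absolute coefficient of the row.

We exhibit a knapsack equation that is refuted by one Chvátal-Gomory cut, or by $n$ exactly lifted knapsack cover inequalities. If the heights of the cuts and the coefficients of the branching disjunctions are at most $H$, where $n \le H \le 2^{n/\log^2 n}$, its smallest branch-and-cut refutation has size $2^{\Theta(n/\log H)}$. We also give a 0-1 program that is refuted by $O(\sqrt n)$ knapsack cover inequalities, but needs size $2^{\Omega(\sqrt n/\log n)}$ with sequentially up-lifted cover inequalities and variable branching.

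**Keywords:** knapsack problems; lifted cover inequalities; mixed-integer rounding; branch-and-cut; proof complexity

## 1 Introduction

By a *row* of a 0-1 linear program in $n$ variables, we mean any inequality that is valid for its current LP relaxation. Every row defines a knapsack polytope, and valid inequalities for that polytope can serve as cutting planes. The cuts then give rise to new rows, so the process can be repeated.

Letchford and Souli [19] studied one family of such cuts, the *knapsack cover inequalities* (KCIs) of Carr *et al.* [6]. As an alternative to exact lifting, they gave two fast procedures, based on mixed-integer rounding (MIR) and on superadditivity. They also proposed comparing the resulting inequalities with lifted cover inequalities.

This raises two questions. Can repeated fast lifting make up for the absence of exact lifting, or of general rounding? And do KCIs achieve anything that repeated use of lifted covers does not? A difficulty with the first question is that a KCI inherits arbitrary coefficients from its row. Arguments that rely on the cuts having small coefficients therefore do not apply.

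We answer both questions. The key observation is that the fast procedures, like MIR, rest on a disjunction in which *only one of the two terms uses the row*. We measure the *height* of such a cut by the coefficients of the disjunction. Our results are as follows.

- There is an explicit knapsack equation whose smallest branch-and-cut refutation has size $2^{\Theta(n/\log H)}$, when heights and branching coefficients are at most $H$ and $n\le H\le 2^{n/\log^2 n}$ (Theorem 1). No bound is placed on the rank of the cuts, on their coefficients, or on the aggregation multipliers.
- On this equation, fast lifting with variable branching needs size $2^{\Omega(n/\log n)}$. This remains true if one adds all single-row MIR cuts whose coefficient-to-divisor ratios are polynomially bounded (Corollary 1). Yet one Chvátal-Gomory cut suffices, and so do $n$ exactly lifted KCIs (Proposition 1).
- On a second instance, a few unlifted KCIs suffice. Single-row cuts and branching disjunctions with polynomially bounded integer coefficients need size $2^{\Omega(\sqrt n/\log n)}$ (Theorem 2). This covers sequentially up-lifted cover inequalities.

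Section 2 reviews the literature, Section 3 contains the results and proofs, and Section 4 lists some open questions. We write $N=\{1,\dots,n\}$ and $\bar x_i=1-x_i$. Logarithms are to base 2.

## 2 Literature Review

We recall covers and knapsack covers in Subsection 2.1, the lifting of KCIs in 2.2, rounding in 2.3, and known lower bounds in 2.4. In all of the constructions, variables may be complemented first.

### 2.1 Cover and knapsack cover inequalities

Given a row $a^Tx\le b$ with $a\ge0$, a set $C$ with $\sum_{i\in C}a_i>b$ yields the *cover inequality* (CI) $\sum_{i\in C}x_i\le |C|-1$. Sequential up-lifting gives integer coefficients to the variables outside $C$ [3, 25]. Under the usual convention that each item fits on its own, these lie between $0$ and $|C|-1$. We call the result a *lifted CI*.

Given a row $a^Tx\ge d$ with $a\ge 0$, choose $S\subset N$ with $d^-=d-\sum_{i\in S}a_i>0$. Let $L=\{i\notin S: a_i>d^-\}$ and $R=N\setminus(S\cup L)$. The KCI [6] is
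$$\sum_{i\in R}a_ix_i+d^-\sum_{i\in L}x_i\ge d^-.$$

### 2.2 Lifting

A *lifted KCI* (LKCI) is a valid inequality of the form
$$\sum_{i\in R}a_ix_i+d^-\sum_{i\in L}x_i\ \ge\ d^-+\sum_{i\in S}\gamma_i\bar x_i. \tag{1}$$
When $|S|=1$, *exact* lifting takes the largest valid $\gamma_i$.

Let $E(k)$ be the sum of the $k$ largest values of $a_i-d^-$ over $i\in L$. The superadditive procedure of [19] sets $\gamma_i=h(a_i)$, where
$$h(r)=\min_{k=0,\dots,|L|}\ \max\big\{(k-1)d^-,\ r-E(k)\big\}. \tag{2}$$
The MIR procedure of [19] uses the function obtained from (2) by replacing $E(k)$ with $kE(1)$ and letting $k$ range over $\mathbb Z_+$. That function does not exceed $h$. We call (1) a *fast LKCI* whenever $0\le\gamma_i\le h(a_i)$ for all $i\in S$. This includes both procedures, as well as the unlifted KCIs.

### 2.3 Rounding

Take a row $a^Tx\ge d$ and a *divisor* $\delta>0$, and put $\alpha=a/\delta$ and $\beta=d/\delta$. The *Chvátal-Gomory* cut is $\sum_i\lceil\alpha_i\rceil x_i\ge\lceil\beta\rceil$ [7]. Let $\phi(\cdot)$ denote the fractional part, and suppose that $\phi(\beta)>0$. The *MIR* inequality [20, 21] is
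$$\sum_{i\in N}\Big(\phi(\beta)\lfloor\alpha_i\rfloor+\min\{\phi(\alpha_i),\phi(\beta)\}\Big)x_i\ \ge\ \phi(\beta)\lceil\beta\rceil. \tag{3}$$
In this paper, rows involve only the 0-1 variables. Slack variables are not introduced.

### 2.4 Lower bounds

Jeroslow [18] and Chvátal [8] found knapsack problems that are hard for branch-and-bound. Gu *et al.* [16] and Hunsaker and Tovey [17] obtained exponential bounds in the presence of lifted CIs for the original constraint.

For cuts of arbitrary rank, exponential bounds are known for cutting planes with small coefficients [5], Chvátal-Gomory cuts [23] and split cuts [10]. Fleming *et al.* [12] obtained such bounds for branching on general disjunctions [4] with small coefficients. The instances in these works are hard for Chvátal-Gomory cuts too, so they do not separate weaker families from general rounding. De Rezende *et al.* [11] separated small from large coefficients when length and memory are restricted simultaneously.

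In pseudo-Boolean solving, the step that produces a KCI is called *saturation*. It was compared with rounding in [24], for polynomially bounded coefficients, and in [13], for aggregations that must cancel a variable. Neither paper allows the KCIs to be lifted.

Our proofs borrow several ideas. Showing that certain fractional points survive all cuts is the approach of [9]. Repeated powers of two appear as weights in [14]. Lemma 1 is a variant of an observation of Odlyzko [22]. Passing to a subset that maximises a weighted density is familiar from [1, 15]. The disjunction in Proposition 2 is in the spirit of mingling [2].

## 3 Branch-and-Cut with Inequalities of Bounded Height

Subsection 3.1 presents the hard equation, and Subsection 3.2 defines height. Subsections 3.3 and 3.4 develop the tools for the trade-off, which is proved in Subsection 3.5. Subsection 3.6 compares KCIs with lifted CIs.

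A *refutation* of an infeasible 0-1 program is a binary tree with an LP at each node. The root starts with the LP relaxation, including the bounds $0\le x_i\le1$. At each node, cuts are added one at a time, each derived from the current LP. The node then either has an empty LP and is a leaf, or branches on a disjunction $\pi^Tx\le\pi_0-1$ or $\pi^Tx\ge\pi_0$, with $(\pi,\pi_0)$ integral. The entries of $\pi$ are the *branching coefficients*. Children inherit all constraints. The *size* is the number of nodes plus the number of cuts.

### 3.1 Motivation

Let $m$ be a positive even integer and let $n=5m$. Divide the variables into *levels* $0,\dots,m-1$, with five variables each. Give each variable in level $\ell$ the weight $w_i=2^\ell$, and put $b=2(2^m-1)$. Our instance is
$$2w^Tx=2b+1,\qquad x\in\{0,1\}^n. \tag{4}$$

**Proposition 1** *Without branching, (4) can be refuted by one Chvátal-Gomory cut. It can also be refuted by $n$ exactly lifted KCIs, each with $|S|=1$.*

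**Proof.** The Chvátal-Gomory cut is $w^Tx\ge b+1$.

For the second claim, fix $i$, and take the row $2w^Tx+x_i\ge2b+1$ with $S=\{i\}$. Then $d^-=2b-2w_i$ and $L=\emptyset$, so the KCI is $\sum_{j\ne i}2w_jx_j\ge2b-2w_i$. At a 0-1 solution of the row with $x_i=0$, the left-hand side is at least $2b+2$, by parity. Hence $\gamma_i\ge2w_i+2$, and the LKCI implies $w^Tx+x_i\ge b+1$. Together with (4), this gives $x_i\ge1/2$. Doing this for all $i$ gives $w^Tx\ge5b/4>b+1/2$. □

### 3.2 The height of a cut

Let $H$ be a positive integer. An *$H$-form* is a linear form whose coefficients are integers of absolute value at most $H$. An *$H$-inequality* bounds an $H$-form by an integer.

**Definition 1** *Let $P\subseteq[0,1]^n$ be the current LP relaxation. A cut has* height at most $H$ *if it is of one of the following two types.*

*(A) It is an $H$-inequality that is satisfied by all 0-1 solutions of some row.*

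*(B) It is valid both for $Q^+$ and for $P\cap Q^-$, where*

- *$Q^+$ is the intersection of a face of $[0,1]^n$ with the half-space of one $H$-inequality;*
- *$Q^-$ is a polyhedron defined by $H$-inequalities;*
- *every 0-1 point lies in $Q^+\cup Q^-$.*

A cut of type (B) may have arbitrary real coefficients. The definition is unaffected by complementing variables. Lifted CIs are of type (A), with $H=n$.

**Proposition 2** *Every fast LKCI has height at most $n$.*

**Proof.** For $i\in S$, put $\kappa_i=\lceil\gamma_i/d^-\rceil$ and $k_i=\min\{\kappa_i,|L|\}$. We first show that
$$a_i-\gamma_i\ge E(k_i). \tag{5}$$
This is clear if $\kappa_i=0$. Otherwise $\gamma_i>(k_i-1)d^-$, and (5) follows from $\gamma_i\le h(a_i)$ on taking $k=k_i$ in (2).

Let $Q^+$ consist of the points of the cube with $\bar x_i=0$ whenever $\kappa_i>|L|$, and with
$$\sum_{i\in L}x_i-\sum_{i\in S}k_i\bar x_i\ge1.$$
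Since $\gamma_i\le\kappa_id^-$, inequality (1) holds on $Q^+$.

Let $L_j$ consist of the $j$ heaviest items of $L$. Let $Q^-$ consist of the points of the cube with
$$\sum_{i\in L_j}x_i\le\sum_{i\in S}\min\{k_i,j\}\,\bar x_i\qquad(j=1,\dots,|L|). \tag{6}$$
A 0-1 point outside $Q^+$ has $\sum_{i\in L}x_i\le\sum_{i\in S}k_i\bar x_i$. This implies the $j$-th inequality in (6), unless $\bar x_i=1$ for some $i$ with $k_i>j$. In that case the $j$-th inequality is trivial. So every 0-1 point lies in $Q^+\cup Q^-$.

Finally, let $\epsilon_1\ge\dots\ge\epsilon_{|L|}$ be the values $a_i-d^-$ for $i\in L$, and put $\epsilon_{|L|+1}=0$. Multiply the $j$-th inequality in (6) by $\epsilon_j-\epsilon_{j+1}$ and sum. Using (5), we find that on $Q^-$
$$\sum_{i\in L}(a_i-d^-)x_i\le\sum_{i\in S}E(k_i)\bar x_i\le\sum_{i\in S}(a_i-\gamma_i)\bar x_i.$$
Subtracting this from the row $\sum_{i\notin S}a_ix_i\ge d^-+\sum_{i\in S}a_i\bar x_i$ gives (1). □

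**Example 1:** Example 4 of [19] has the row $3(x_1+x_2+x_3)+7x_4+8x_5+9x_6\ge6+17\bar x_7$ and the LKCI $3(x_1+x_2+x_3)+6(x_4+x_5+x_6)\ge6+12\bar x_7$. Here $Q^+$ is given by $x_4+x_5+x_6-2\bar x_7\ge1$. The inequalities (6) are $x_6\le\bar x_7$, $x_5+x_6\le2\bar x_7$ and $x_4+x_5+x_6\le2\bar x_7$. Subtracting all three from the row yields the LKCI. □

**Proposition 3** *If $\delta\ge\max_i|a_i|/H$, then the MIR inequality (3) has height at most $H$.*

**Proof.** Let $I=\{i:\phi(\alpha_i)<\phi(\beta)\}$. Put $\pi_i=\lfloor\alpha_i\rfloor$ for $i\in I$ and $\pi_i=\lceil\alpha_i\rceil$ otherwise, and let $s(x)=\sum_{i\in I}\phi(\alpha_i)x_i$. Then $\pi^Tx$ is an $H$-form, and (3) reads
$$s(x)+\phi(\beta)\big(\pi^Tx-\lceil\beta\rceil\big)\ge0.$$
This holds at all points of the cube with $\pi^Tx\ge\lceil\beta\rceil$. On $P$, the row gives $s(x)\ge\beta-\pi^Tx$, so the left-hand side is at least $(1-\phi(\beta))(\lfloor\beta\rfloor-\pi^Tx)$. This is non-negative when $\pi^Tx\le\lfloor\beta\rfloor$. □

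### 3.3 Random near-solutions

We define a distribution $\mu$ on 0-1 points. Choose *carries* $c_1,\dots,c_{m-1}\in\{0,1\}$ independently and uniformly, and put $c_0=c_m=0$. Then, independently in each level $\ell$, set a uniformly random subset of $2+2c_{\ell+1}-c_\ell$ variables to one. This number lies between 1 and 4.

Let $Y$ be the support of $\mu$. The carries telescope, so $w^Ty=b$ for every $y\in Y$. From now on, $\rho=0.99$ and $\eta=2^{-m/2}$.

**Lemma 1** *Take $p$ independent samples from $\mu$, and $r$ linearly independent real linear forms in their $5mp$ coordinates. The probability that the forms take prescribed values is at most $\rho^{2(r-p)}$.*

**Proof.** Let $V$ be the span of the forms, so that every member of $V$ has a prescribed value. Number the levels of all the samples from $1$ to $pm$. Let $V_j$ consist of the forms in $V$ whose coefficients are constant within each level after the $j$-th. Then $V_0\subseteq V_1\subseteq\dots\subseteq V_{pm}=V$. Put $r_0=\dim V_0$.

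A form in $V_0$ is an affine function of the carries. If it has coefficient $g_\ell$ on level $\ell$ of a sample, then the carry $c_\ell$ of that sample has coefficient $2g_{\ell-1}-g_\ell$. These coefficients all vanish only if the form is a multiple of $w^Tx$ on each sample. So the carries must satisfy at least $r_0-p$ independent linear equations. Since the pivot variables are determined by the others, this has probability at most $\min\{1,2^{p-r_0}\}$.

Now fix the carries and reveal the levels in order. We have $\dim V_j-\dim V_{j-1}\le4$, so $V_j\ne V_{j-1}$ for at least $(r-r_0)/4$ indices $j$. For such a $j$, take a form in $V_j\setminus V_{j-1}$. Given the earlier levels, its value depends only on level $j$. That level has at most ten equally likely outcomes, and the form is not constant on them. So it takes its prescribed value with conditional probability at most $0.9$.

The result follows because $1/2\le\rho^2$ and $0.9^{1/4}\le\rho^2$. □

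The next lemma shows that a few forms with few values cannot usually detect a large increase in weight.

**Lemma 2** *Take $r$ linear forms, each having at most $M$ values on $\{0,1\}^{5m}$, and draw $y$ from $\mu$. Except with probability at most $M^r\,0.8^{m/2}$, there is a 0-1 point $y'$ that agrees with $y$ on all $r$ forms and has $w^Ty'\ge b+1/\eta$.*

**Proof.** Let $J$ contain one variable from each level $\ell\ge m/2$. Any two patterns in $\{0,1\}^J$ differ in weight by at least $2^{m/2}$. Classify the patterns by their contributions to the $r$ forms. There are at most $M^r$ classes.

If $y_J$ is not the heaviest pattern in its class, we obtain $y'$ by replacing it with that pattern. Given the carries, the coordinates in $J$ are independent, and each takes either value with probability at most $0.8$. So each heaviest pattern occurs with probability at most $0.8^{m/2}$. □

### 3.4 Witnesses

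In this subsection and the next, $n$ is sufficiently large and $n\le H\le2^{n/\log^2n}$. Put $q=1/(400nH)$, and let $t$ be the least integer with $\rho^t<q/2$. Then $t=O(\log H)$, so $t\log t=o(n)$, and
$$10^7\,(t+3)!\;n^3H^2\,\eta\le1. \tag{7}$$

Call a linear form *simple* if it is a real linear combination of one $H$-form and at most $t$ variables. A simple form has at most $M=(nH+1)2^t$ values on $\{0,1\}^n$. Let $k$ be the largest integer with
$$M^{2k+3}\,0.8^{m/2}<\rho^{2k+2}. \tag{8}$$
Then $k=\Theta(n/\log H)$ and $2\le k\le n$.

For a non-empty set $X\subseteq Y$, we use the following notation.

- $V(X)$ is the span of the simple forms that are constant on $X$, and $\operatorname{rk}X=\dim V(X)$.
- $\operatorname{hull}(X)$ is the affine space on which every form in $V(X)$ has the same value as on $X$.
- $\Pr_X$ and $\mathbb E_X$ refer to $\mu$ conditioned on $X$, and $c_X$ is the mean of that distribution.

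Call $X$ *spread* if
$$\Pr\nolimits_X(X')\le\rho^{\operatorname{rk}X'-\operatorname{rk}X}\qquad\text{for all non-empty }X'\subseteq X. \tag{9}$$
In particular, a simple form that is not constant on a spread set takes each value with probability at most $0.99$.

**Definition 2** *A* witness *for $A\subseteq Y$ is a point*
$$x^*=(1-\lambda)c_X+\lambda y'$$
*with $2w^Tx^*=2b+1$, where $X\subseteq A$ is spread, $y'$ is a 0-1 point of $\operatorname{hull}(X)$, and $0\le\lambda\le\eta$. We say that $x^*$ is* based on *$X$.*

Witnesses lie in the LP relaxation of (4). A witness for a subset of $A$ is also a witness for $A$.

**Lemma 3** *If $\mu(A)\ge\rho^k$, then $A$ has a witness. Moreover, given at most $k+1$ simple forms, one can choose it so that $y'$ agrees on all of them with some point $y\in X$.*

**Proof.** Choose a non-empty $X\subseteq A$ that maximises $\mu(X)\rho^{-\operatorname{rk}X}$. Then $X$ is spread. With $r=\operatorname{rk}X$, Lemma 1 gives
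$$\rho^k\le\mu(A)\le\mu(X)\rho^{-r}\le\rho^{r-2}.$$
So $r\le k+2$ and $\mu(X)\ge\rho^{2k+2}$.

Apply Lemma 2 to the given forms together with $r$ simple forms that span $V(X)$. By (8), some $y\in X$ has a partner $y'$ as in that lemma. This point lies in $\operatorname{hull}(X)$. Take $\lambda=1/(2w^Ty'-2b)\le\eta$. □

**Lemma 4** *Let $X$ be spread. If an $H$-inequality is violated with probability at most $q$ under $\Pr_X$, then every witness based on $X$ satisfies it.*

**Proof.** Write the inequality as $g(x)\ge0$. If $g$ is constant on $X$, then the constant is non-negative, and $g$ has the same value on $\operatorname{hull}(X)$.

Otherwise $\Pr_X(g=0)\le0.99$, so $\Pr_X(g\ge1)\ge0.01-q$. The values of $g$ on the cube differ by at most $nH$. Therefore
$$g(c_X)\ge0.01-q-qnH\ge0.005,$$
and $g(x^*)\ge0.005-\eta nH>0$ by (7). □

### 3.5 The trade-off

The heart of the proof is that any one cut can be neutralised by discarding a small part of $Y$.

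**Proposition 4** *Suppose that $P$ contains every witness for $A\subseteq Y$, and let $u(x)\ge0$ be a cut of height at most $H$ for $P$. Then there is a set $A'\subseteq A$, with $\mu(A\setminus A')\le2\rho^k$, such that every witness for $A'$ satisfies the cut.*

**Proof.** Suppose first that the cut is of type (A). Let $B=\{y\in A:u(y)<0\}$. If $\mu(B)\ge\rho^k$, Lemma 3 gives a witness for $B$ with $u(y')<0$. This witness is a convex combination of 0-1 points that violate the cut, and hence the row. It therefore lies outside $P$, a contradiction. So $\mu(B)<\rho^k$, and $A'=A\setminus B$ works by Lemma 4.

Now suppose that the cut is of type (B). Applying Lemma 4 to the inequalities that define $Q^-$ gives the following fact.

(∗) *If $X\subseteq A$ is spread and $\Pr_X(Q^+)\le q$, then every witness based on $X$ lies in $P\cap Q^-$, and so satisfies the cut.*

We may therefore assume that $Q^+\neq\emptyset$. Let $\pi^Tx\ge\pi_0$ be its $H$-inequality, and let $I_0$ index the variables fixed by its face. By LP duality, we can choose $z_i\in\{x_i,\bar x_i\}$ so that the face is $\{z_i=0\ (i\in I_0)\}$ and
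$$u(x)=\omega(\pi^Tx-\pi_0)+\sigma_0+\sum_{i\in N}\sigma_iz_i, \tag{10}$$
where $\omega\ge0$, $\sigma_0\ge0$, and $\sigma_i\ge0$ for $i\notin I_0$. On $Q^+$, every term of (10) is non-negative. We proceed in three steps.

*Step 1: choosing $A'$.* List the indices in $I_0$ first, and then the others in non-increasing order of $\sigma_i$. Let $K$ consist of the first $k$ indices, and let
$$B_1=\{y\in A: z_i=0\text{ for all }i\in K\}.$$
By Lemma 1, $\mu(B_1)\le\rho^{2(k-1)}\le\rho^k$. If $|I_0|\ge k$, then $A\setminus B_1$ misses $Q^+$, and we are done by (∗).

Otherwise, let $\sigma^*\ge0$ be the coefficient of the $k$-th index in the list. Then $u\ge\sigma^*$ on $(A\setminus B_1)\cap Q^+$, and $0\le\sigma_i\le\sigma^*$ for $i\notin K$. Let
$$B_2=\{y\in A:u(y)<-\eta n\sigma^*\}.$$

Suppose that $\mu(B_2)\ge\rho^k$. Apply Lemma 3 to $B_2$, with the forms $\pi^Tx$ and $x_i$ for $i\in K$. By (10), we have $u(y')\le u(y)+n\sigma^*$. So the witness satisfies
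$$u(x^*)<-\eta n\sigma^*+\lambda n\sigma^*\le0.$$
But $B_2$ misses $Q^+$, so this contradicts (∗). Hence $\mu(B_2)<\rho^k$, and we put $A'=A\setminus(B_1\cup B_2)$.

Now let $x^*=(1-\lambda)c_X+\lambda y'$ be any witness for $A'$. By (∗), we may assume that $\Pr_X(Q^+)>q$. Put $U=\mathbb E_X|u|$.

*Step 2: a lower bound on $u(c_X)$.* Since $X$ misses $B_1$, we have $U\ge q\sigma^*$. Since $X$ misses $B_2$, we obtain from (7) that
$$u(c_X)\ge U-2\eta n\sigma^*\ge U-2\eta nU/q\ge U/2. \tag{11}$$

*Step 3: an upper bound on $|u(y')|$.* Put $\tau=2U/q$ and $I=I_0\cup\{i\notin I_0:\sigma_i>\tau\}$. By Markov's inequality, $\Pr_X(u>\tau)\le q/2$. (Here and below, the bound is trivial if $U=0$.) A 0-1 point of $Q^+$ with $u\le\tau$ has $z_i=0$ for all $i\in I$. Hence the set
$$X'=\{y\in X:z_i=0\text{ for all }i\in I\}$$
has $\Pr_X(X')>q/2>\rho^t$. By (9), $\operatorname{rk}X'-\operatorname{rk}X<t$.

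It follows that the forms $x_i$, $i\in I$, span a space of dimension less than $t$ modulo $V(X)$. Let $T\subseteq I$ index a basis of that space, and put $\psi(x)=(\pi^Tx,x_T)$. On $\operatorname{hull}(X)$, we can rewrite (10) as
$$u(x)=g(x)+\sum_{i\notin I}\sigma_iz_i,$$
where $g$ is an affine function of $\psi(x)$. The last sum lies in $[0,n\tau]$ on the cube, so $\mathbb E_X|g|\le U+n\tau\le2n\tau$.

Let $X''=\{y\in X:|g(y)|\le400n\tau\}$. By Markov's inequality, $\Pr_X(X'')\ge0.995$. Every linear function of $\psi$ is a simple form. If it is constant on $X''$, it is therefore constant on $X$, and so on $\operatorname{hull}(X)$. Thus $\psi(y')$ lies in the affine hull of $\psi(X'')$.

Write $\psi(y')$ as an affine combination of at most $t+2$ affinely independent points of $\psi(X'')$. By Cramer's rule, each multiplier is a ratio of integer determinants of order at most $t+2$. All rows of these determinants are 0-1 vectors, except for at most one, whose entries have absolute value at most $nH$. So each multiplier has absolute value at most $(t+2)!\,nH$. Using $\tau=800nHU$ and (7), we get
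$$|u(y')|\le(t+2)\,(t+2)!\,nH\cdot400n\tau+n\tau\le320000\,(t+3)!\,n^3H^2\,U\le\frac{U}{4\eta}.$$

Together with (11), this gives $u(x^*)\ge(1-\eta)U/2-U/4\ge0$. □

**Theorem 1** *Let $n$ be sufficiently large and $n\le H\le2^{n/\log^2n}$. Consider the refutations of (4) in which all cuts have height at most $H$ and all branching coefficients have absolute value at most $H$. Their minimum size is $2^{\Theta(n/\log H)}$, with absolute implied constants. The upper bound is attained without cuts.*

**Proof.** Take such a refutation, of size $\Lambda$. Each point of $Y$ satisfies the branching inequalities of exactly one leaf. So there is a leaf for which the set $A$ of such points has $\mu(A)\ge1/\Lambda$. By Lemma 4, every witness for $A$ satisfies all the branching inequalities of this leaf.

Go through the cuts on the path to the leaf in order, shrinking $A$ each time by Proposition 4. By induction, the witnesses for the current set lie in the current LP. The final LP is empty, so the final set has no witness. By Lemma 3,
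$$1/\Lambda-2\Lambda\rho^k<\rho^k.$$
Hence $3\Lambda^2>\rho^{-k}$, which is the lower bound.

For the upper bound, divide the levels into $\lceil m/\lfloor\log H\rfloor\rceil$ windows of at most $\lfloor\log H\rfloor$ consecutive levels. If a window has lowest level $\ell$, its contribution to $w^Tx$ is $2^\ell$ times an $H$-form. We fix the values of these forms by branching, starting with the top window.

The levels below $\ell$ contribute less than $5\cdot2^\ell$ in total. So, once the higher windows are fixed, the LP confines the current form to an interval of length less than 5. At most six branchings then leave at most five non-empty LPs, each with the form fixed to an integer. After the last window, all LPs are empty by parity. The tree has size $2^{O(n/\log H)}$. □

Combining Theorem 1 with Propositions 2 and 3 gives the following, which should be compared with Proposition 1.

**Corollary 1** *Fix $c\ge1$. Suppose that a refutation of (4) uses only fast LKCIs, lifted CIs, and MIR inequalities with $\delta\ge\max_i|a_i|/n^c$, all derived from arbitrary rows. If its branching coefficients have absolute value at most $n^c$, then its size is $2^{\Omega(n/\log n)}$.*

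### 3.6 Knapsack covers versus lifted covers

We now show that cuts of type (A) cannot efficiently replace even unlifted KCIs. In particular, Theorem 1 concerns a stronger system than branch-and-cut with small coefficients.

Keep $m$, $w$, $b$, $\mu$, $\rho$ and $\eta$ as before, and put $d=2b+1$. For $j=1,\dots,m$, take a block of variables $x^j\in\{0,1\}^{5m}$ and a variable $\xi_j\in\{0,1\}$. The number of variables is now $n=m(5m+1)$. The constraints are
$$2w^Tx^j+2d\,\xi_j\ge d\quad(j=1,\dots,m),\qquad\sum_{j=1}^m\big(2w^Tx^j+d\,\xi_j\big)\le md-1. \tag{12}$$

**Theorem 2** *The system (12) is refuted by $m$ KCIs, without branching. On the other hand, let $m$ be sufficiently large and $n\le H\le2^{m/\log^2m}$. Any refutation that uses only cuts of type (A) with bound $H$, and branching coefficients of absolute value at most $H$, has size $2^{\Omega(m/\log H)}$. In particular, lifted CIs with variable branching need size $2^{\Omega(\sqrt n/\log n)}$.*

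**Proof.** Taking $S=\emptyset$ gives the KCIs $2w^Tx^j+d\,\xi_j\ge d$. Their sum contradicts the last constraint.

For the lower bound, we adapt the witnesses. Let $k$ now be the largest integer with $(nH+1)^{k+1}0.8^{m/2}<\rho^{2k}$. Then $k=\Theta(m/\log H)$. For large $m$, we have $k\le m-200$, $d\ge200$ and $m\eta nH<0.005$.

*The distribution.* Define $\nu$ independently for each $j$, as follows. Choose $\xi_j$ uniformly. If $\xi_j=1$, set $x^j=0$, and otherwise draw $x^j$ from $\mu$.

Let $X$ be a non-empty subset of the support of $\nu$. Let $C(X)$ be the set of $j$ for which $\xi_j$ is constant on $X$, and let $Z(X)$ be the set of $j$ for which it is constantly zero. Restrict the $H$-forms that are constant on $X$ to the blocks $x^j$ with $j\in Z(X)$, and let $W(X)$ be the span of these restrictions. Redefine
$$\operatorname{rk}X=|C(X)|+\dim W(X).$$
Neither term decreases when $X$ shrinks.

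Condition on $\xi$ and on the blocks outside $Z(X)$, and apply Lemma 1 to the remaining blocks. Since $1/2\le\rho^4$, we obtain
$$\nu(X)\le2^{-|C(X)|}\rho^{2(\dim W(X)-|Z(X)|)}\le\rho^{2\operatorname{rk}X}. \tag{13}$$
Define $\Pr_X$, $c_X$ and spread sets as before, using $\nu$ and the new rank.

*The witnesses.* Let $X\subseteq A$ be spread, with $\operatorname{rk}X\le k$. Suppose that, for each $j\in Z(X)$, we have a point $y^j\in X$ and a vector $v^j$ supported on the block $x^j$, such that

- $y^j+v^j$ is a 0-1 point;
- every form in $W(X)$ vanishes on $v^j$;
- $w^Tv^j\ge1/\eta$.

Put $\lambda_j=1/(2w^Tv^j)$. A *witness* for $A$ is now any point of the form
$$x^*=x^\circ+\sum_{j\in Z(X)}\lambda_jv^j,\qquad\text{where}\quad x^\circ=\Big(1-\sum_{j\in Z(X)}\lambda_j\Big)c_X+\sum_{j\in Z(X)}\lambda_jy^j.$$
Note that $x^\circ\in\operatorname{conv}X$, and that $c_X$ has weight at least $1/2$ in it. We need three facts.

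*(i) Witnesses lie in the LP relaxation of (12).* A witness is a convex combination of 0-1 points, so it satisfies the bounds. For $j\in Z(X)$, it has $\xi_j=0$ and $2w^Tx^j=d$. For $j\in C(X)\setminus Z(X)$, it has $\xi_j=1$ and $x^j=0$. In both cases, the $j$-th constraint holds, and the contribution to the last constraint is $d$.

For $j\notin C(X)$, (9) gives $0.005\le\xi_j\le0.995$ at the witness. Also $2w^Tx^j=(d-1)(1-\xi_j)$. So the $j$-th constraint has left-hand side $d-1+(d+1)\xi_j\ge d$. The contribution to the last constraint is $d-1+\xi_j\le d-0.005$. There are at least $m-k\ge200$ such indices, so the last constraint holds.

*(ii) A witness based on $X$ satisfies every $H$-inequality $g(x)\ge0$ that is valid on $X$.* If $\Pr_X(g=0)\le0.99$, then $g(x^\circ)\ge0.005$, and so $g(x^*)\ge0.005-m\eta nH>0$.

Otherwise, by (9), the set $X'=\{y\in X:g(y)=0\}$ has the same rank as $X$. Then $Z(X')=Z(X)$ and $W(X')=W(X)$. So the linear part of $g$ vanishes on each $v^j$, and $g(x^*)=g(x^\circ)\ge0$.

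*(iii) If $\nu(A)\ge\rho^k$, then $A$ has a witness, and one prescribed $H$-form can be made to vanish on all the $v^j$.* Choose a non-empty $X\subseteq A$ that maximises $\nu(X)\rho^{-\operatorname{rk}X}$. It is spread, and (13) gives $\operatorname{rk}X\le k$ and $\nu(X)\ge\rho^{2k}$.

Take at most $k$ restricted $H$-forms that span $W(X)$, together with the prescribed form. For $j\in Z(X)$, apply Lemma 2 to their restrictions to block $j$. The event that $\xi_j=0$ and $x^j$ is exceptional has probability at most $(nH+1)^{k+1}0.8^{m/2}<\nu(X)$. So suitable $y^j$ and $v^j$ exist.

*Conclusion.* Suppose that the current LP contains all witnesses for $A$, and consider a cut of type (A). Let $B$ be the set of points of $A$ that violate it. If $\nu(B)\ge\rho^k$, then (iii) gives a witness that is a convex combination of 0-1 points violating the cut, and hence its row. This is impossible. So $\nu(B)<\rho^k$, and by (ii) all witnesses for $A\setminus B$ satisfy the cut.

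As in Theorem 1, a refutation of size $\Lambda$ has a leaf whose branching inequalities hold on a set of measure at least $1/\Lambda$. By (i) and (ii), the witnesses for this set satisfy (12) and those inequalities. Shrinking the set once for each cut on the path, and using (iii) at the leaf, gives $1/\Lambda-\Lambda\rho^k<\rho^k$. Hence $2\Lambda^2>\rho^{-k}$. □

## 4 Concluding Remarks

In the worst case, knapsack cover inequalities can accomplish what no polynomial number of sequentially up-lifted cover inequalities can. However, polynomially many applications of the fast lifting procedures cannot replace exact lifting, or one Chvátal-Gomory cut. For the equation (4), and over the stated range, the height determines the size of the best refutation up to a constant factor in the exponent.

Some natural families are not covered. Proposition 4 relies on one term of the disjunction being independent of the LP, so it does not apply to general split cuts, or to lift-and-project cuts. Cover inequalities obtained by down-lifting or simultaneous lifting are covered only when their height is small. It would be interesting to know whether any of these families refutes (4) in polynomial size. We also do not know whether the factor $\log n$ in Corollary 1 can be removed when only variable branching is allowed.
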